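# Learning DNF and Sums of Parity Terms with a Single Hypothesis for All Bounded Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Bshouty and Mansour showed that membership queries to a sum of terms yield one hypothesis that is accurate under all constant bounded product distributions. We ask which classes have such a hypothesis, and how far from the uniform distribution it can stay accurate. We allow all Santha–Vazirani sources, in which an adversary biases each bit after seeing the previous ones.

For $t$-term DNF we give a polynomial time algorithm whose hypothesis has error at most $\epsilon$ under every source of bias $O(1/\log(t/\epsilon))$. This order of bias is the largest possible. For circuits with Xor gates and $k\ge2$ layers of And gates, polynomially many queries suffice up to bias $\Theta(1/\log^{k-1}(t/\epsilon))$ and in general no further. With one layer of And gates, which includes sums of parity decision trees, every constant bias can be handled, and we find the optimal exponent. The algorithms come from one interpolation procedure that upgrades any sufficiently accurate learner for the uniform distribution.

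## 1 Introduction

Algorithms that learn under product distributions usually build their hypothesis for one distribution. This is the case for the algorithm of Kushilevitz and Mansour [KM93] for parity decision trees and for the algorithm of Jackson [J97] for DNF. Bshouty and Mansour [BM95] obtained more for sums modulo 2 of terms, a class that contains decision trees and $j$-disjoint DNF for constant $j$. They ask their queries once, and the hypothesis is then accurate under all constant bounded product distributions.

Their proof removes the long terms by a random restriction and interpolates the low degree polynomial that remains. This fails when the terms are conjunctions of parities, which survive restrictions. It also fails for DNF, where short terms do not give low degree. In this paper we ask where the single hypothesis property really ends.

**Definition 1.** Let $0<c<1/2$. A distribution on $X=\mathbb F_2^n$ is a *$c$-source* [SV86] if every conditional probability $\Pr[x_i=1\mid x_1,\dots,x_{i-1}]$ lies in $[c,1-c]$. We call $\beta=1-2c$ the *bias*. A hypothesis $H$ is *$(c,\epsilon)$-universal* for $f$ if $\Pr_D[H\ne f]\le\epsilon$ for every $c$-source $D$.

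The $c$-sources include all $c$-bounded product distributions. Already at bias $1/\log n$ a source can be almost disjoint from the uniform distribution $U$. The learner gets no information about $D$.

Throughout, $\epsilon\le1/8$ and $L=\ln(t/\epsilon)$, and algorithms succeed with probability at least $2/3$. We prove the following.

1. For $t$-term DNF and bias $\beta=K/L\le1/2$ with $K\ge1$, a universal hypothesis can be found from membership queries in time
$$poly(n)\,(t/\epsilon)^{\exp(O(K))}.$$
For $\epsilon=1/t$ and $K$ above a constant, $t^{\exp(\Omega(K))}$ queries are necessary.

So Jackson's theorem holds with one hypothesis for all sources of bias $O(1/L)$, and for no larger order of bias.

A *parity term* is a nonzero product of affine functions, that is, the indicator of an affine subspace. Let $PT(n,t)$ be the class of sums modulo 2 of at most $t$ parity terms. These are the depth 3 arithmetic circuits over $\mathbb F_2$. They include the sums of terms of [BM95] and every Xor of parity decision trees with $t$ leaves in total. Put $\gamma=\log_2\frac1{1-c}$.

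2. For every $c$, a universal hypothesis for $PT(n,t)$ is determined by $O(tn^2(4t/\epsilon)^{1/\gamma})$ uniform examples. The exponent $1/\gamma$ is optimal, even with membership queries and even for ordinary terms.

3. Any hypothesis for $f\in PT(n,t)$ with uniform error $(\epsilon/t)^{C/c}$, for an absolute constant $C$, can be made universal in time $poly(n)(t/\epsilon)^{O(1/c)}$.

For constant $c$ this is a polynomial reduction, and it gives a quasipolynomial time algorithm. We do not obtain polynomial time for $PT(n,t)$, and we know of no such algorithm even under $U$ alone.

Let $CIR(n,t,k)$ be the class of circuits of unbounded fan-in And and Xor gates and constants that have at most $t$ And gates, at most $k$ of them on any path. Negations are free, and an Or costs one And.

4. For fixed $k\ge2$ and $\beta=K/L^{k-1}\le1/2$ with $1\le K\le L$, both query bounds of (1.) hold for $CIR(n,t,k)$. For $K=O(1)$ a universal hypothesis can be found in quasipolynomial time.

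We also show that the restriction to constant $j$ in [BM95] is necessary.

Other work on non-uniform distributions gives the learner access to the test distribution. The lifting theorem of [BLST25] and the algorithms for $AC^0$ under graphical models [CGMV26, FYYZ26] draw labeled examples from it and need it to be structured. The algorithms of [CGK+26] see unlabeled test points and may abstain. Transfer without such access is studied in [KZZ24] for real polynomials, which on the cube must have small influences.

The closest results on the analytic side concern the coin problem. Cohen, Ganor and Raz [CGR14] found the threshold $1/\log^{k-1}t$ for $AC^0$ with independent bits, and they treated Santha–Vazirani sources for branching programs. Srinivasan [Sr23] found the degree needed to distinguish two coins with small error. Our inequality (1) below is of this kind. Such bounds do not say how to compute the target away from $U$, which is the subject of Section 4.

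We use several known ideas. Hilbert functions were applied to circuits by Smolensky [Sm93]; see also [NW15, KS18, GGH+24]. The dimension count in Lemma 1(b) is standard (cf. [BHL12]). Lemma 4 is Razborov's construction [R87] with a different measure of error. The procedure of Section 4 combines self-correction on a random flat [AKK+05] with error locating and certifying polynomials [WB86, KS18]. The formulas in the lower bound follow the amplification method of [V84, OW07, A09].

## 2 Weighted Interpolation

In this section we define a weight on sets that dominates all $c$-sources at once and can be bounded by linear algebra.

Let $P_j$ be the space of functions $X\to\mathbb F_2$ of degree at most $j$, with $P_j=0$ for $j<0$. For $B\subseteq X$ let $h_B(j)=\dim P_j|_B$. Put $z=c/(1-c)$. For a bounded sequence $a(j)$ that vanishes for $j<0$ define
$$\langle a\rangle=(1-z)(1-c)^n\sum_{j\ge0}a(j)z^j .$$
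Delaying a sequence by $d$ steps multiplies $\langle a\rangle$ by $z^d$. Suppose $a(j)$ counts the members of degree at most $j$ in a family $M$ of multilinear monomials. Then
$$\langle a\rangle=\sum_{T\in M}c^{\deg T}(1-c)^{n-\deg T}.$$
This is the probability that a random monomial, containing each variable independently with probability $c$, is in $M$.

The *weight* of $B$ is $\mu(B)=\langle h_B\rangle$. In particular $\mu(X)=1$. We also write $\mu_*(B)=1-\mu(X\setminus B)$.

**Lemma 1.**

(a) The weight is monotone, subadditive and invariant under invertible affine maps. An affine subspace of codimension $r$ has weight $(1-c)^r$.

(b) If $\deg Q\le d$ then $\mu(B)\ge\mu(B\cap\{Q=0\})+z^d\mu(B\cap\{Q=1\})$.

(c) If a random set $B'\subseteq B$ contains each point of $B$ with probability at least $\theta$, then $E[\mu(B')]\ge\theta\mu(B)$.

(d) Every $c$-source $D$ satisfies $\mu_*(B)\le D(B)\le\mu(B)$.

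(e) $\mu_*(B)\le U(B)^\lambda$, where $\lambda=\log_2(1/c)$.

**Proof.** (a) The first three properties hold for each $h_B(j)$. For the subspace $x_1=\dots=x_r=0$, the function $h_B$ counts the monomials that avoid $x_1,\dots,x_r$.

(b) The restriction map from $P_j|_B$ onto $P_j|_{B\cap\{Q=0\}}$ has $(QP_{j-d})|_B$ in its kernel. Hence
$$h_B(j)\ge h_{B\cap\{Q=0\}}(j)+h_{B\cap\{Q=1\}}(j-d).$$

(c) For each $j$ choose $h_B(j)$ points of $B$ whose evaluation functionals on $P_j$ are linearly independent. Those that fall in $B'$ remain independent, so $E[h_{B'}(j)]\ge\theta h_B(j)$.

We prove (d) and (e) by induction on $n$. The case $n=0$ is immediate. Let $B_0,B_1\subseteq\mathbb F_2^{n-1}$ be the sections of $B$ at $x_1=0$ and $x_1=1$. The set $\{b\}\times B_b$ has weight $(1-c)\mu(B_b)$. So (b) with $Q=x_1$ and with $Q=x_1+1$ gives
$$\mu(B)\ge(1-c)\mu(B_0)+c\mu(B_1),\qquad \mu(B)\ge c\mu(B_0)+(1-c)\mu(B_1).$$
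Conditioned on $x_1$, the other bits form a $c$-source. By induction, $D(B)$ is at most a convex combination of the two right hand sides. This gives $D(B)\le\mu(B)$, and complementation gives the rest of (d).

For (e) let $u_b=U(B_b)$ and assume by symmetry that $u_0\le u_1$. The same inequalities for $X\setminus B$ and the induction hypothesis give
$$\mu_*(B)\le(1-c)u_0^\lambda+cu_1^\lambda .$$
Since $c=2^{-\lambda}$, it remains to check that
$$(2^\lambda-1)u_0^\lambda\le(u_0+u_1)^\lambda-u_1^\lambda .$$
Equality holds at $u_1=u_0$, and the right hand side is nondecreasing in $u_1$ because $\lambda>1$. $\Box$

By (d), $H$ is universal whenever $\mu(\{H\ne f\})\le\epsilon$. All our upper bounds prove this stronger statement. By (a) they therefore also cover invertible affine images of $c$-sources, and mixtures of these.

**Definition 2.** A function $f$ is *$(d,\eta)$-approximable* if some $P\in P_d$ satisfies $\mu(\{f\ne P\})\le\eta$.

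**Lemma 2.** Let $f$ be $(d,\eta)$-approximable and let $S=f^{-1}(1)$. Let $\Phi_j$ be the space of members of $P_j$ that vanish outside $S$. Then every $B\subseteq S$ satisfies
$$\mu(B)\le\eta+z^{-d}\big\langle\dim\Phi_j|_B\big\rangle .$$

**Proof.** Let $Y=\{f\ne P\}$, and let $I_j$ be the space of members of $P_j$ that vanish on $Y$. It has codimension $h_Y(j)$ in $P_j$, so $\dim I_j|_B\ge h_B(j)-h_Y(j)$.

For $R\in I_j$ we have $Rf=RP$. This function lies in $\Phi_{j+d}$ and agrees with $R$ on $B$. Therefore
$$h_B(j-d)-h_Y(j-d)\le\dim\Phi_j|_B .$$
Now apply $\langle\cdot\rangle$. $\Box$

Take $B=S$. Since $\dim\Phi_j=h_X(j)-h_{X\setminus S}(j)$, we get
$$\mu(S)\le\eta+z^{-d}\mu_*(S).\qquad(1)$$

## 3 Simple Algorithm for Sums of Parity Terms

We first show that a sum of parity terms that is rarely 1 under one source is rarely 1 under all of them.

**Theorem 1.** Let $f\in PT(n,t)$ and $\kappa=\log(1-c)/\log c$. Any two $c$-sources $D,D'$ satisfy
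$$\Pr_D[f=1]\le2t\left(\frac{\Pr_{D'}[f=1]}{t}\right)^{\kappa},\qquad \Pr_D[f=1]\le2t\,\Pr_U[f=1]^{\gamma}.$$

**Proof.** Let $r\ge0$ be real. The terms of codimension at most $r$ add up to a polynomial of degree at most $r$. The other terms cover a set of weight at most $t(1-c)^r$. So $f$ is $(\lfloor r\rfloor,t(1-c)^r)$-approximable, and (1) gives
$$\mu(S)\le t(1-c)^r+z^{-r}\mu_*(S).$$
Choose $r$ with $tc^r=\mu_*(S)$, or let $r\to\infty$ if $\mu_*(S)=0$. We get $\mu(S)\le2t(\mu_*(S)/t)^\kappa$. Now use Lemma 1(d), Lemma 1(e) and $\lambda\kappa=\gamma$. $\Box$

The first inequality is tight up to a factor of 4. To see this, take the sum of $t$ monomials of degree $r$ on disjoint variables, with $t(1-c)^r\le1/2$. Let the bits be independent and equal to 1 with probability $1-c$ under $D$ and $c$ under $D'$. The two probabilities are then at least $t(1-c)^r/2$ and at most $tc^r$.

The learning algorithm puts $\alpha=(\epsilon/4t)^{1/\gamma}$, draws $O(tn^2/\alpha)$ uniform examples, and outputs any $g\in PT(n,t)$ consistent with them. The class has $2^{O(tn^2)}$ members. By the union bound, with high probability every consistent $g$ has uniform error at most $\alpha$. The proof of Theorem 1, applied to $f+g\in PT(n,2t)$, gives $\mu(\{f\ne g\})\le4t\alpha^\gamma=\epsilon$. This is the upper bound in (2.).

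This algorithm is not efficient, because it has to find a hypothesis in the class. Efficient learners output hypotheses of other kinds, to which Theorem 1 does not apply. The next section removes this restriction.

## 4 From Uniform Learning to Universal Learning

Let $g$ be any hypothesis that is close to $f$ under $U$. Fix integers $1\le s\le m$. For a linear map $A:\mathbb F_2^m\to X$, the *vote of $A$ at $x$* is 1 if there is a polynomial $\varphi$ on $\mathbb F_2^m$ of degree less than $s$ such that
$$\varphi(0)=1,\qquad \varphi(v)=0\ \text{ for all } v\ne0\text{ with } g(x+Av)=0.$$
Otherwise the vote is 0. These conditions form a linear system with at most $2^m$ equations and unknowns.

The procedure chooses $O(n)$ maps $A$ uniformly and independently, and keeps them fixed. The new hypothesis $H(x)$ is the majority of their votes. It is evaluated with $poly(n,2^m)$ steps and calls to $g$.

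For the analysis, call $\varphi:\mathbb F_2^m\to\mathbb F_2$ a *certificate for $x$* if $\varphi(0)=1$ and $\varphi(v)=0$ whenever $f(x+Av)\ne f(x)$. Let $N_A(b,s)$ be the set of $x\in f^{-1}(b)$ that have no certificate of degree less than $s$.

**Theorem 2.** Suppose that $\Pr_U[g\ne f]\le2^{-m}/8$, and that for every $A$ the set
$$N_A=N_A(1,s)\cup N_A(0,m-s+1)$$
has weight at most $\epsilon/8$. Then with probability at least $0.99$ we have $\mu(\{H\ne f\})\le\epsilon$.

**Proof.** Fix $x$. For $v\ne0$ and random $A$ the point $x+Av$ is uniform. So with probability at least $7/8$, $g$ agrees with $f$ at all these points. We claim that if this happens and $x\notin N_A$, then the vote is $f(x)$.

If $f(x)=1$, the certificate of $x$ solves the system. If $f(x)=0$, let $\psi$ be a certificate of degree at most $m-s$. A solution $\varphi$ would make $\varphi\psi$ equal to 1 at $v=0$ and to 0 everywhere else. That function has degree $m$, while $\deg\varphi\psi<m$. So there is no solution.

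Let $G=\{x:\Pr_A[x\in N_A]\ge1/8\}$. By Lemma 1(c),
$$\mu(G)/8\le E_A[\mu(G\cap N_A)]\le\epsilon/8 .$$
At each $x\notin G$ a vote is correct with probability at least $3/4$. By Hoeffding's inequality and the union bound, with probability at least $0.99$ the majority is correct at all these points. $\Box$

The following lemma supplies the certificates. It does not require $d<m$, and this is what will give polynomial time for DNF.

**Lemma 3.** If $f$ is $(d,\eta)$-approximable then for all $A$, $b$ and $s$,
$$\mu(N_A(b,s))\le\eta+z^{-d}\Pr[\mathrm{Bin}(m,c)\ge s].$$

**Proof.** Replacing $f$ by $f+1$ if necessary, assume $b=1$. By affine invariance, assume that the image of $A$ is spanned by the first $m'\le m$ unit vectors. Let $M$ be the family of monomials that contain at least $s$ of the variables $x_1,\dots,x_{m'}$.

Let $R\in\Phi_j$ have no monomial from $M$. The function $v\mapsto R(x+Av)$ has degree less than $s$ and vanishes wherever $f(x+Av)=0$. If $R(x)=1$, it is a certificate for $x$. Hence $R$ vanishes on $B=N_A(1,s)$.

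It follows that $\dim\Phi_j|_B$ is at most the number of members of $M$ of degree at most $j$. So
$$\big\langle\dim\Phi_j|_B\big\rangle\le\Pr[\mathrm{Bin}(m',c)\ge s]\le\Pr[\mathrm{Bin}(m,c)\ge s],$$
and Lemma 2 applies. $\Box$

For $m=2s$ we have $\Pr[\mathrm{Bin}(m,c)\ge s]\le(4c(1-c))^s=(1-\beta^2)^s$. So the condition on $N_A$ in Theorem 2 holds with $m=2s$ whenever
$$f\text{ is }(d,\epsilon/32)\text{-approximable}\quad\text{and}\quad z^{-d}(1-\beta^2)^s\le\epsilon/32.\qquad(2)$$

**Theorem 3.** There is $m=O(L/c)$ such that, for every $f\in PT(n,t)$, the procedure turns any $g$ of uniform error at most $2^{-m}/8$ into a $(c,\epsilon)$-universal hypothesis.

**Proof.** Decreasing $c$ only adds sources, so assume $c\le1/16$. Let $d=\lceil c^{-1}\ln(32t/\epsilon)\rceil$. As in Theorem 1, $f$ is $(d,\epsilon/32)$-approximable. Also
$$z^{-d}(1-\beta^2)^s\le c^{-d}(4c)^s\le c^{s/2-d}.$$
So (2) holds for $s=2d+\lceil\log_2(32/\epsilon)\rceil$. $\Box$

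## 5 Universal Learning of DNF and Constant Depth Circuits

We use three known learners. Each reaches error $\alpha$ under $U$, with any desired constant confidence.

- DNF with $t$ terms is learnable from membership queries in time $poly(n,t,1/\alpha)$ [J97].
- Constant depth And/Or/Not circuits of size $t$ are learnable from uniform examples in time $2^{polylog(nt/\alpha)}$ [LMN93].
- With Xor gates added, the same time bound holds using membership queries [CIKK16].

The last learner and Theorem 3 give the quasipolynomial time algorithm for $PT(n,t)$. For deeper circuits we need approximating polynomials whose error has small weight. Small probability is not enough, since a set of tiny probability can have weight close to 1.

**Lemma 4.** Let $0<\eta<1$, $d_0=1$ and $d_{i+1}=d_i\lceil2z^{-d_i}\ln(t/\eta)\rceil$. Every $f\in CIR(n,t,k)$ is $(d_k,\eta)$-approximable.

**Proof.** The level of an And gate is the largest number of And gates on a path that ends at it. We replace the gates of level $i$ by polynomials of degree at most $d_i$, from the bottom up.

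After the earlier replacements, a gate of level $i+1$ is the indicator of a set $Z=\{Q_1=\dots=Q_w=0\}$, where each $Q_l$ has degree at most $d_i$. Start with $B=X\setminus Z$. A random subsum $Q$ of the $Q_l$ equals 1 at each point of $B$ with probability $1/2$. By Lemma 1(c), some $Q$ has $\mu(B\cap\{Q=1\})\ge\mu(B)/2$. By Lemma 1(b),
$$\mu(B\cap\{Q=0\})\le(1-z^{d_i}/2)\,\mu(B).$$
Replace $B$ by $B\cap\{Q=0\}$ and repeat. After $\lceil2z^{-d_i}\ln(t/\eta)\rceil$ rounds we have $\mu(B)\le\eta/t$.

The product of the chosen polynomials $1+Q$ has degree at most $d_{i+1}$, and it equals the indicator of $Z$ outside $B$. Outside the union of these at most $t$ sets, every replacement agrees with the original gate. $\Box$

From now on $k\ge2$ is fixed, constants may depend on $k$, and
$$\beta=K/L^{k-1}\le1/2,\qquad1\le K\le L.\qquad(3)$$

**Claim 1.** Under (3), every $f\in CIR(n,2t,k)$ is $(d,\epsilon/32)$-approximable for some $d$ with $z^{-d}\le\exp(Le^{O(K)})$.

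**Proof.** We have $z^{-1}=(1+\beta)/(1-\beta)\le e^{3\beta}$ and $\ln(64t/\epsilon)=O(L)$. Also $\beta\le L^{2-k}$.

If $i\le k-2$ and $d_i=O(L^i)$, then $\beta d_i=O(1)$, and so $d_{i+1}=O(L^{i+1})$. By induction $d_{k-1}=O(L^{k-1})$ and $\beta d_{k-1}=O(K)$. Therefore $d_k\le L^ke^{O(K)}$ and $\beta d_k\le Le^{O(K)}$. $\Box$

**Theorem 4.** Assume (3) with $k=2$. A $(c,\epsilon)$-universal hypothesis for a $t$-term DNF can be found from membership queries, and evaluated, in time $poly(n)(t/\epsilon)^{\exp(O(K))}$.

**Proof.** Let $\eta=\epsilon/32$ and $s=\lceil4\ln(t/\eta)\rceil$. We treat the two values of $f$ separately.

If $x$ satisfies a term $T$ with fewer than $s$ literals, then $T(x+Av)$ is a certificate of degree less than $s$. Since $c\ge1/4$, the other terms cover a set of weight at most $t(3/4)^s\le\eta$. So $\mu(N_A(1,s))\le\eta$.

A zero of $f$ need not lie in any large subcube of zeros, and here we use Lemma 3. The DNF is in $CIR(n,2t,2)$, so we may take $d$ from Claim 1. For $m\ge4s$, Hoeffding's inequality gives
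$$\mu(N_A(0,m-s+1))\le\eta+z^{-d}\Pr[\mathrm{Bin}(m,c)\ge3m/4]\le\eta+z^{-d}e^{-m/8}.$$
This is at most $2\eta$ for some $m\le Le^{O(K)}$.

Thus $\mu(N_A)\le\epsilon/8$ for every $A$. Run Jackson's algorithm with $\alpha=2^{-m}/8$ and apply Theorem 2. $\Box$

**Theorem 5.** Assume (3), and let $f\in CIR(n,t,k)$.

(a) After $poly(n)(t/\epsilon)^{\exp(O(K))}$ uniform examples, with high probability every consistent member of $CIR(n,t,k)$ is $(c,\epsilon)$-universal.

(b) If $K=O(1)$, a universal hypothesis can be found from membership queries in time $2^{polylog(nt/\epsilon)}$. For And/Or/Not circuits, uniform examples suffice.

**Proof.** (a) Each And gate is described by a system of affine equations in the variables and the earlier gates. So the class has $2^{O(t(n+t)^2)}$ members. Take $d$ from Claim 1. With the stated number of examples, every consistent $g$ has uniform error at most $z^d\epsilon/2$ with high probability. Apply (1) and Lemma 1(d) to $f+g\in CIR(n,2t,k)$.

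(b) By Claim 1, condition (2) holds with $s=O(L/\beta^2)=O(L^{2k-1})$. The target has a constant depth circuit of size $poly(n,t)$. Run the algorithm of [CIKK16] or [LMN93] with $\alpha=2^{-2s}/8$ and apply Theorem 2. $\Box$

## 6 Lower Bounds

The following bounds allow adaptive queries, unlimited time and arbitrary hypotheses. They hold even if accuracy is required only under product distributions.

**Theorem 6.** Suppose an algorithm asks at most $Q$ membership queries and outputs a $(c,\epsilon)$-universal hypothesis with probability at least $2/3$.

(a) For sums of $t$ terms, $\epsilon\le1/20$ and large enough $n$,
$$Q\ge\frac1{3t}\left(\frac t{8\epsilon}\right)^{1/\gamma}.$$

(b) Assume (3), with $t$ large, $n\ge t$ and $\epsilon=1/t$. For And/Or formulas of depth $k$ with $t$ gates, and for $t$-term DNF when $k=2$,
$$Q\ge\tfrac13\,t^{\exp(K/(8k)^{k-1})/(2k)}.$$

(c) For $j$-disjoint DNF (no assignment satisfies $j$ terms) with $j2^r$ terms and $jr$ variables, where $2\le j\le e^{\beta^2r/8}/2$,
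$$Q\ge\tfrac13e^{\beta^2r(j-1)/8}.$$

For fixed $c$, part (a) matches Section 3 up to a factor $O(t^2n^2)$. Part (b) matches Theorems 4 and 5(a), and it is superpolynomial as soon as $K\to\infty$. Part (c) is superpolynomial for constant bias as soon as $j\to\infty$. We prove the theorem in the appendix.

## 7 Appendix

All three lower bounds hide a set that is large under a product distribution and small under $U$.

**Claim 2.** Let a class contain the constant $b$ and all shifts $f(x+a)$ of a function $f$. Suppose $\Pr_D[f\ne b]>2\epsilon$ for some $c$-bounded product distribution $D$. Then $Q\ge1/(3\alpha)$, where $\alpha=\Pr_U[f\ne b]$.

**Proof.** Run the algorithm on the constant $b$. For a uniform shift $a$, each query $x$ has $f(x+a)\ne b$ with probability $\alpha$. So for some $a$, the runs on $b$ and on $f(x+a)$ with the same coins coincide with probability at least $1-Q\alpha$.

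The shift of $D$ by $a$ is again a $c$-bounded product distribution. Under it, no hypothesis is within $\epsilon$ of both targets. So whenever the runs coincide one of them fails, and $1-Q\alpha\le2/3$. $\Box$

**Proof of Theorem 6(a).** Let $r$ be the least integer for which $q=(1-c)^r$ satisfies $tq\le8\epsilon$. Then $tq>4\epsilon$. Let $f$ be the sum of $t$ monomials of degree $r$ on disjoint variables. Under $D$ let the bits be independent and equal to 1 with probability $1-c$.

Exactly one monomial is 1 with probability at least $tq(1-tq)>2\epsilon$. On the other hand,
$$\Pr_U[f=1]\le t2^{-r}=tq^{1/\gamma}\le t(8\epsilon/t)^{1/\gamma}.$$
Apply Claim 2 with $b=0$. $\Box$

**Proof of Theorem 6(b).** Let $\ell=L/(4k)=(\ln t)/(2k)$. For large $t$ we have $\ell\ge2$. Under $D$ let the bits be independent and equal to 1 with probability $\theta$, where $\theta\in\{c,1-c\}$ is chosen below. Note that $1/4\le\theta\le3/4$.

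We build formulas $f_1,\dots,f_k$, and write $q_i=\Pr_D[f_i=1]$ and $p_i=\Pr_U[f_i=1]$. Let $f_1$ be the And of the least number $r$ of variables that makes $q_1\le e^{-\ell}$. Let $f_{i+1}$ be the Nor of the least number $w_i$ of disjoint copies of $f_i$ that makes $q_{i+1}\le e^{-\ell}$. These choices give
$$e^{-\ell}/4\le q_i\le e^{-\ell},\qquad \ell/\ln4\le r\le4\ell+1,\qquad w_i\le5\ell e^\ell .$$
Since $e^{\ell(k-1)}\le\sqrt t$, for large $t$ the formula $f_k$ has at most $t$ gates and variables. Also $q_k>2/t=2\epsilon$.

Put $\sigma_i=\ln(p_i/q_i)$. Then $\sigma_1=-r\ln(2\theta)$, so
$$|\sigma_1|\ge r\ln(1+\beta)\ge\beta\ell/2,$$
and the choice of $\theta$ determines its sign. Next,
$$p_{i+1}=q_{i+1}^{R_i},\qquad \sigma_{i+1}=(1-R_i)\ln\frac1{q_{i+1}},\qquad\text{where } R_i=\frac{\ln(1-p_i)}{\ln(1-q_i)}.$$
The function $-\ln(1-u)/u$ is increasing. So $R_i\ge e^{\sigma_i}$ when $\sigma_i>0$, and $R_i\le e^{\sigma_i}$ when $\sigma_i<0$. Hence the signs of the $\sigma_i$ alternate, and
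$$|\sigma_{i+1}|\ge\ell(1-e^{-|\sigma_i|})\ge(\ell/2)\min(1,|\sigma_i|).$$
By induction $|\sigma_i|\ge\min(\ell/2,\beta(\ell/2)^i)$. Since $K\le L$, this gives $|\sigma_{k-1}|\ge K/(8k)^{k-1}$.

Choose $\theta$ so that $\sigma_{k-1}>0$. Then
$$p_k\le\exp(-\ell e^{\sigma_{k-1}})\le t^{-\exp(K/(8k)^{k-1})/(2k)}.$$
By De Morgan's laws, $1+f_k$ is an And/Or formula of depth $k$, and it is a DNF when $k=2$. Apply Claim 2 to it with $b=1$. $\Box$

**Proof of Theorem 6(c).** On $r$ variables, consider the function that is 1 when more than $(c+\beta/4)r$ of the bits are 1. Write it as a disjoint DNF with one term for each satisfying assignment. Let $f$ be the Or of $j-1$ copies on disjoint variables. Then $f$ is $j$-disjoint.

Under $D$ let the bits be independent and equal to 1 with probability $c$, and put $\rho=e^{-\beta^2r/8}$. By Hoeffding's inequality, a copy is 1 with probability at most $\rho$ under $D$, and it is 0 with probability at most $\rho$ under $U$. Hence
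$$\Pr_D[f=0]\ge1-j\rho\ge1/2,\qquad \Pr_U[f=0]\le\rho^{\,j-1}.$$
Apply Claim 2 with $b=1$. $\Box$
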